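\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\rocch}{\textsc{rocch}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ec}{\mathit{ec}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\begin{center}
\textbf{\Large Active Learning for Imprecise Environments:\\[.5ex]
$\tO(d/\eps)$ Labels Suffice at Typical Costs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A robust classifier must match the best available classifier under whatever
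costs arise, and it must do so from a limited number of labeled cases.
Without assumptions on the data, coming within $\eps$ of the best member of a
family of VC dimension $d$ takes order $d/\eps^2$ labels, even if the learner
chooses which cases to label.  We show that any one data distribution can be
this hard only for a thin set of costs.  We build a hybrid classifier that is
within $\eps$ of the best for every distribution and every cost ratio.  The
number of labels it requests, averaged over any range of cost ratios spanning
a constant factor, is $d/\eps$ up to logarithms.  This is the classical rate
for noise-free data, and we obtain it with no condition on the noise, on the
fit of the family, or on a disagreement coefficient.  The hybrid can be built
with polynomially many calls to a cost-sensitive learner, and the method
extends to many classes.  When the best error rate is $\beta$, the leading
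term $d\beta^2/\eps^2$ of the optimal worst-case bound falls to $d\beta/\eps$
at most costs.  Finally, we show that these rates are optimal up to
logarithms, and that they can be reached neither by selecting a point on the
ROC convex hull nor by gathering the labels before the costs are known.
\end{abstract}

\begin{flushleft}
\textbf{Keywords:} classification, active learning, agnostic learning,
cost-sensitive learning, ROC analysis, multiple models, label complexity
\end{flushleft}

\section{Introduction}

Error costs and class distributions often are known only roughly when a
classification system is designed.  Provost and Fawcett \cite{PF} proposed to
cope by postponing the choice of a classifier.  Their \rocch-hybrid keeps the
classifiers on the ROC convex hull, waits for the target conditions to be
announced, and then performs as well as the best available classifier.  As
they point out, this guarantee presumes accurate estimates of each
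classifier's performance.  Such estimates are paid for in labels, and a label
may mean a fraud investigation or a biopsy.  How many labels does robust
classification need?

The accepted answer is discouraging.  To come within $\eps$ of the best member
of a family of VC dimension $d$ takes order $d/\eps^2$ labels, and in the
worst case it does not help to let the learner choose the cases to be labeled
\cite{Kaa,BDL}.  Faster rates have required assumptions that a system builder
cannot check, typically that the family contains the Bayes-optimal classifier.

The lower bounds, however, tailor the data to the costs.  We show that this is
unavoidable: no distribution is hard for more than a small fraction of a range
of costs.  We construct a \emph{cascade hybrid} whose accuracy guarantee holds
at every cost ratio $e^\theta$, and whose expected number of labels
$Q(\theta)$ satisfies
\[
\int_{\theta_0}^{\theta_0+1} Q(\theta)\,d\theta \;=\; \tO(d/\eps)
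\qquad\text{for every distribution and every $\theta_0$.}
\]
A builder who knows the costs only to within a constant factor should
therefore budget for $d/\eps$ labels, as if some available classifier were
perfect.

We first review what is known about label complexity, and introduce the
\emph{gate}, the component from which the hybrid is assembled.  We then prove
the bound above (Theorem~\ref{thm:main}), sharpen it for accurate families
(Theorem~\ref{thm:beta}), extend it to many classes (Theorem~\ref{thm:multi}),
and make it computationally efficient (Theorem~\ref{thm:oracle}).
Section~\ref{sec:need} gives the matching lower bounds.

\subsection{An example}

Consider two fraud detectors, each of which flags a group of accounts that the
other passes.  The groups have equal size, and their fraud rates are $p$ and
$p\pm\eps$.  To tell which detector is better we must investigate about
$1/\eps^2$ accounts, whatever the costs may be.

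Usually there is no need to tell.  Suppose that an alarm pays for itself when
the fraud rate exceeds $t$.  If $t$ is well below $p$, then flagging both
groups beats both detectors.  If $t$ is well above $p$, then flagging neither
group does.  About $\min\{1/\eps^2,\,1/(t-p)^2\}$ labels are enough, and the
average of this quantity over $t$ has order $1/\eps$.

With $N$ detectors this reasoning would have us examine up to $2^N$ groups,
and with a family such as the linear classifiers each instance is a group of
its own.  Our task is to obtain the same saving at a price proportional to
$\log N$, or to $d$.

\subsection{Basic terminology}

A case $(X,Y)$ is drawn from an unknown distribution $P$.  The label $Y$ is
$1$ for a positive case and $0$ for a negative one.  A \emph{classifier} maps
instances to $1$ (alarm) or $0$.  For $t\in(0,1)$ its expected cost is
\begin{equation}\label{eq:cost}
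\ec_t(f)=\E\bigl[\,t(1-Y)f+(1-t)Y(1-f)\,\bigr]=(1-t)\E[Y]+\E[(t-Y)f],
\end{equation}
where $f$ stands for $f(X)$.  We write $t=t(\theta)=1/(1+e^{-\theta})$, so
that $e^\theta$ is the ratio of the two error costs.  The iso-performance
lines of $\ec_t$ in ROC space have slope $e^\theta P(Y=0)/P(Y=1)$.  Thus, up
to scale, any positive target costs and target class priors correspond to a
value of $\theta$, and a range of slopes corresponds to an interval of
$\theta$.  Sections~\ref{sec:gates}, \ref{sec:cascade} and~\ref{sec:robust}
use only that $Y\in[0,1]$.

The available classifiers form a family $\cC$.  It may be a finite pool of
size $N$, or any family of VC dimension $d\ge1$ satisfying the usual
measurability conditions.  The \emph{excess cost} of $f$ is
$\ec_t(f)-\inf_{h\in\cC}\ec_t(h)$.  This is its shortfall against the true ROC
convex hull of $\cC$.  The classifier $f$ need not belong to $\cC$.

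An \emph{active learner} is told $\theta$, draws unlabeled instances at no
charge, and may request the label of any of them.  We write $Q(\theta)$ for
its expected number of requests.

Like the \rocch-hybrid, our classifiers flip coins.  We regard each instance
as carrying an infinite sequence of independent uniform random numbers.
Members of $\cC$ ignore them, and each randomized component reads numbers that
no other component reads.  A randomized classifier is then an ordinary
function of the instance, and a \emph{region} is an ordinary set of instances.
The symbol $\E$ averages over a new case, with everything learned held fixed,
and $\EE$ averages over training as well.  Throughout, $0<\eps,\delta\le1/2$,
the letters $C$ and $c$ denote positive absolute constants, and $\tO$ hides
powers of $\log(1/\eps)$.

\section{Comparing classifiers with few labels}

\subsection{Label complexity: what is known}

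Let $\beta$ be the best error rate in $\cC$.  For equal error costs,
K\"a\"ari\"ainen \cite{Kaa} showed that an active learner needs order
$\beta^2/\eps^2$ labels, and Beygelzimer, Dasgupta and Langford \cite{BDL}
raised this to $d\beta^2/\eps^2$.  For many years the upper bounds, starting
from the algorithm of Balcan, Beygelzimer and Langford \cite{BBL}, carried an
additional factor such as the disagreement coefficient.  Hanneke \cite{Han}
removed it, proving at constant confidence the bound
\begin{equation}\label{eq:hanneke}
O\bigl(d\beta^2/\eps^2\bigr)+\tO\bigl(d\min\{s,1/\eps\}\bigr).
\end{equation}
Here $s$ is the \emph{star number} \cite{HY}, the largest $n$ (possibly
infinite) for which there are $h_0,\dots,h_n\in\cC$ and instances
$x_1,\dots,x_n$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

Better rates are known when $\cC$ contains the Bayes-optimal classifier and
the noise satisfies Tsybakov's condition.  If the probability that
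$P(Y=1\mid X)$ lies within $u$ of the threshold is $O(u)$, then $\tO(d/\eps)$
labels suffice \cite{CN,HY}.  The noise condition is the milder of the two
assumptions, since any distribution satisfies it at most thresholds.  The
assumption on $\cC$ is essential to these results.  Without it, even
deterministic labels can force order $1/\eps^2$ requests \cite{Kaa,BU}.

Fast rates without that assumption are known if the classifier may abstain at
a discount \cite{BZ,PZ}.  This changes the cost function, and the active
bounds of \cite{PZ} depend on the disagreement coefficient.  We keep the cost
function~(\ref{eq:cost}), and our classifiers answer on every instance.

\subsection{Gates}\label{sec:gates}

If we knew $\E[Y\mid X]$, we could split the instances at any threshold $r$.
For $t>r$ we would never alarm on the lower part, and for $t<r$ we would
always alarm on the upper part.  A gate is a split that has these two
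properties as far as $\cC$ can tell.

\begin{definition}\label{def:gate}
Let $B$ be a region and let $t_\pm=t(\mu\pm\gamma)$.  A classifier $G$ is a
\textbf{gate} on $B$ with center $\mu$, width $\gamma$ and tolerance $\alpha$
if, for every $h\in\cC$,
\begin{equation}\label{eq:gate}
\E\bigl[(Y-t_+)\,h\,(1-G)\,\ind_B\bigr]\le\alpha
\quad\text{and}\quad
\E\bigl[(t_--Y)\,(1-h)\,G\,\ind_B\bigr]\le\alpha .
\end{equation}
\end{definition}

By~(\ref{eq:cost}), the first inequality says that when $t\ge t_+$, silencing
$h$ on $B\cap\{G=0\}$ raises its cost by at most $\alpha$.  The second says
that when $t\le t_-$, forcing $h$ to alarm on $B\cap\{G=1\}$ raises its cost
by at most $\alpha$.

Table~\ref{tab:gate} shows how to train a gate.  Each classifier bets against
each of the two inequalities, and the gate is chosen so that the bets cancel.
This device comes from calibrated and defensive forecasting \cite{Fos,VTS},
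and the form of the update from \cite{CMS}.  The gap between $t_-$ and $t_+$
absorbs the variance of the bets, so the sample size grows only as $1/\alpha$.

\begin{table}[tb]
\caption{Algorithm for training a gate.}\label{tab:gate}
\rule{\textwidth}{.01in}
\begin{tabbing}
xxxx\=xxxx\=xxxx\=\kill
\textbf{Given:} a finite pool $\cC$, a region $B$, center $\mu$, width
$\gamma$, and a number of rounds $n$.\\[1ex]
$r=t(\mu)$;\quad $\eta=\frac12\tanh(\gamma/2)$;\quad
$w(h)=w'(h)=1$ for all $h\in\cC$;\\
\textbf{for} $i=1,\dots,n$ \textbf{do}\\
\>let $a(x)=\sum_h w(h)h(x)$, \ $b(x)=\sum_h w'(h)(1-h(x))$, \ and
$g_i=a/(a+b)$;\\
\>draw an instance $X_i$;\\
\>\textbf{if} $X_i\in B$ \textbf{then} request $Y_i$ and, for every
$h\in\cC$,\\
\>\>multiply $w(h)$ by $1+\eta\,(Y_i-r)\,h(X_i)\,(1-g_i(X_i))$;\\
\>\>multiply $w'(h)$ by $1-\eta\,(Y_i-r)\,(1-h(X_i))\,g_i(X_i)$;\\[1ex]
\textbf{Output:} the classifier $G$ that answers $1$ on $x$ with probability
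$\frac1n\sum_i g_i(x)$.
\end{tabbing}
\rule{\textwidth}{.01in}
\end{table}

\begin{lemma}\label{lem:gate}
Let $|\cC|=N$, $0<\gamma\le1$ and $n\ge20\ln(2N/\delta)/(\gamma\alpha)$.  The
algorithm of Table~\ref{tab:gate} requests $nP(B)$ labels on average, and with
probability at least $1-\delta$ it returns a gate with tolerance $\alpha$.
\end{lemma}

\begin{pf}
The count of labels is immediate.  We have $\gamma/5\le\eta\le1/4$, so all
weights stay positive and $a+b>0$.  An update changes the total weight by
$\eta(Y_i-r)\,[a(1-g_i)-bg_i]$, evaluated at $X_i$, and this is zero.  Hence
no weight ever exceeds $2N$.

Put $z=Y-r$.  Since $z^2\le|z|\le(1-r)Y+r(1-Y)$,
\[
z-2\eta z^2\;\ge\;(1-2\eta)(1-r)Y-(1+2\eta)r(1-Y)\;=\;\kappa\,(Y-t_+),
\]
where $\kappa=(1-2\eta)(1-r)+(1+2\eta)r\ge1/2$.  The equality holds because
$(1+2\eta)/(1-2\eta)=e^\gamma$.  Also $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$.
So for every $\phi\in[0,1]$,
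\begin{equation}\label{eq:recip}
\frac1{1+\eta\phi z}\;\le\;1-\eta\phi\,(z-2\eta z^2)
\;\le\;1-\eta\kappa\,\phi\,(Y-t_+).
\end{equation}

Fix $h$.  Let $w_i$ be the value of $w(h)$ after round $i$, and let
$v_i=\E[(Y-t_+)h(1-g_i)\ind_B]$, which is determined before round $i$.
Apply~(\ref{eq:recip}) with $\phi=h(1-g_i)\ind_B$.  It shows that the
conditional mean of $w_{i-1}/w_i$ is at most $e^{-\eta\kappa v_i}$.  Therefore
$\exp(\eta\kappa\sum_{j\le i}v_j)/w_i$ is a nonnegative supermartingale that
starts at $1$.  With probability at least $1-\delta/(2N)$ its final value is
at most $2N/\delta$.  As $w_n\le2N$, we then have
\[
\E[(Y-t_+)h(1-G)\ind_B]=\frac1n\sum_{i=1}^n v_i
\le\frac{2\ln(2N/\delta)}{\eta\kappa n}\le\alpha .
\]
Replacing $Y,h,g_i,\mu$ by $1-Y,1-h,1-g_i,-\mu$ gives the second inequality
in~(\ref{eq:gate}).  A union bound over the $2N$ weights completes the proof.
\end{pf}

\section{Building label-efficient classifiers}

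\subsection{Cascade hybrids}\label{sec:cascade}

The hybrid performs a binary search for $\theta$ along the cost axis, and
places a gate at each midpoint.  Each gate settles the instances on one side
and passes the others on.  Successive gates must be twice as narrow, so they
need twice as many instances.  We will see that on average only half as many
instances reach them.

A gate is of no use when $\theta$ lies too close to its center.  We avoid this
by shifting the grid at random, a device borrowed from harmonic analysis
\cite{NTV}.  For a shift $\sigma\in[0,1)$, the \emph{intervals of level $j$}
are $[\sigma+i2^{-j},\sigma+(i+1)2^{-j})$, $i\in\mathbb{Z}$.

For later use we build the hybrid on an arbitrary region $B$, given a number
$\rho\ge\max\{P(B),2\eps\}$.  On a first reading, $B$ is the whole space and
$\rho=1$.  Let $|\cC|=N$ and put
\[
J=\lceil\log_2(\rho/\eps)\rceil,\qquad
\alpha=\frac{\eps}{4J},\qquad
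\gamma_j=\frac{2^{-j}}{4J},\qquad
\Lambda=\ln\frac{2N(J+1)}{\delta},\qquad
n_j=\Bigl\lceil\frac{20\Lambda}{\gamma_j\alpha}\Bigr\rceil .
\]
For $0\le j<J$ let $\mu_j$ be the midpoint of the level-$j$ interval that
contains $\theta$, and let $\mu_J=\theta$.  Call $\sigma$ \emph{good for
$\theta$} if $|\theta-\mu_j|\ge\gamma_j$ for all $j<J$.  A uniform shift
violates each of these $J$ conditions with probability $1/(2J)$, so it is good
with probability at least $1/2$.

\begin{definition}\label{def:cascade}
The \textbf{cascade hybrid} for $\theta$ is built as follows.  Draw $\sigma$
uniformly from the shifts that are good for $\theta$, and let $B_0=B$.  For
$j=0,\dots,J$, train a gate $G_j$ on $B_j$ with center $\mu_j$ and width
$\gamma_j$, using $n_j$ new instances.
\begin{enumerate}
\item If $j<J$ and $\theta>\mu_j$, answer $0$ on $B_j\cap\{G_j=0\}$ and let
$B_{j+1}=B_j\cap\{G_j=1\}$.
\item If $j<J$ and $\theta<\mu_j$, answer $1$ on $B_j\cap\{G_j=1\}$ and let
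$B_{j+1}=B_j\cap\{G_j=0\}$.
\item If $j=J$, answer $G_J$ on $B_J$.
\end{enumerate}
\end{definition}

\subsection{Robust classification with few labels}\label{sec:robust}

First we show that the cascade is accurate under all conditions.

\begin{lemma}\label{lem:correct}
For every $\theta$, with probability at least $1-\delta$ the cascade hybrid
$f$ satisfies $\E[(t-Y)(f-h)\ind_B]\le\eps$ for all $h\in\cC$.
\end{lemma}

\begin{pf}
Apply Lemma~\ref{lem:gate} to each gate, conditionally on the earlier ones.
With probability at least $1-\delta$, all $J+1$ gates have tolerance $\alpha$.
Now split $B$ according to the level at which an instance is answered.  In
case~1 we have $t\ge t(\mu_j+\gamma_j)$, so level $j$ contributes
$\E[(Y-t)h(1-G_j)\ind_{B_j}]\le\alpha$.  In case~2 we have
$t\le t(\mu_j-\gamma_j)$, so it contributes
$\E[(t-Y)(1-h)G_j\ind_{B_j}]\le\alpha$.  Level $J$ contributes both kinds of
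term.  Since $|t(\theta\pm\gamma_J)-t|\le\gamma_J/4$, their sum is at most
$2\alpha+\gamma_J\rho/4$.  The total is at most $(J+2)\alpha+\eps/16\le\eps$.
\end{pf}

For a given $\theta$, nothing forces the regions $B_j$ to shrink.  The next
lemma shows that they cannot stay large for many values of $\theta$ at once.

\begin{lemma}\label{lem:count}
For every interval $\Theta$ of length one, the cascade hybrid satisfies
\[
\int_\Theta Q(\theta)\,d\theta\le C\Lambda J^3\,\frac{\rho}{\eps}
\qquad\text{and}\qquad
\sup_\theta Q(\theta)\le C\Lambda J^2\,\frac{\rho^2}{\eps^2}.
\]
\end{lemma}

\begin{pf}
We have $n_j\le C\Lambda J^22^j/\eps$ and $2^J\le2\rho/\eps$.  The second
bound follows from $Q(\theta)\le\rho\sum_jn_j$.

For the first, fix $\sigma$ and imagine training gates for all costs at once.
Assign the region $B_I=B$ to each interval $I$ of level $0$.  For each
interval $I$ of level $j<J$, train a gate on $B_I$ from $n_j$ new instances,
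with width $\gamma_j$ and centered at the midpoint of $I$.  Assign the part of
$B_I$ where the gate answers $1$ to the upper half of $I$, and the rest to the
lower half.  This experiment makes no reference to $\theta$.

Within one interval of level $0$, the regions of level $j$ partition $B$.  Let
$I_j(\theta)$ be the level-$j$ interval containing $\theta$.  Since $\Theta$
is covered by two intervals of level $0$, every outcome of the experiment
satisfies
\begin{equation}\label{eq:partition}
\int_\Theta P(B_{I_j(\theta)})\,d\theta\;\le\;2\cdot2^{-j}\rho
\qquad(0\le j\le J).
\end{equation}

If $\sigma$ is good for $\theta$, then given $\sigma$ the regions
$B_0,\dots,B_J$ of the real cascade have the same distribution as
$B_{I_0(\theta)},\dots,B_{I_J(\theta)}$.  The real shift has density at most
$2$.  Hence
\[
Q(\theta)\le2\int_0^1\sum_{j=0}^J n_j\,
\EE\bigl[P(B_{I_j(\theta)})\mid\sigma\bigr]\,d\sigma .
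\]
Integrating over $\Theta$ and using~(\ref{eq:partition}) gives
$\int_\Theta Q\le4\rho\sum_jn_j2^{-j}\le C\Lambda J^3\rho/\eps$.
\end{pf}

We now can prove the main result.

\begin{theorem}\label{thm:main}
Let $\cC$ have VC dimension $d$, and put
$\Lambda_d=d\log(1/\eps)+\log(1/\delta)$.  There is an active learner with the
following properties for every distribution $P$.
\begin{enumerate}
\item For every $\theta$, its excess cost is at most $\eps$ with probability
at least $1-\delta$.
\item For every interval $\Theta$ of length one,
$\int_\Theta Q(\theta)\,d\theta\le C\Lambda_d\log^3(1/\eps)/\eps$.
\item For every $\theta$, $Q(\theta)\le C\Lambda_d\log^2(1/\eps)/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{pf}
(by construction) Draw $n=\lceil C\Lambda_d/\eps\rceil$ unlabeled instances,
and keep one member of $\cC$ for each way of classifying them.  By Sauer's
lemma the resulting pool has $\ln N\le d\ln(en/d)\le C\Lambda_d$.  The sets
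$\{h\ne h'\}$ form a family of VC dimension $O(d)$.  So by the $\eps$-net
theorem \cite{BEHW}, with probability at least $1-\delta$ the sample meets
every such set of probability greater than $\eps$.  In that event every member
of $\cC$ is within $\eps$ in cost of a member of the pool, for every $t$.  The
pool does not depend on $\theta$.  Apply Lemmas~\ref{lem:correct}
and~\ref{lem:count} to it with $\rho=1$, and then halve $\eps$ and $\delta$.
\end{pf}

By property~3, the learner is never worse than the standard bound by more than
logarithmic factors.  At most costs it is far better.

\begin{corollary}\label{cor:most}
Fix $P$ and $\delta$.  In any interval of length one,
$Q(\theta)=\tO(d/(\eps\tau))$ outside a set of measure $\tau$.  For almost
every $\theta$, $Q(\theta)=O(\eps^{-1}\log^6(1/\eps))$ as $\eps\to0$ through
the powers of two.
\end{corollary}

\begin{pf}
The first claim is Markov's inequality.  For the second, let $Q_i$ be the
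label count for $\eps=2^{-i}$.  By property~2, the sum
$\sum_iQ_i(\theta)/(2^ii^6)$ has a finite integral over every bounded
interval, so it is finite almost everywhere.
\end{pf}

\subsection{Accurate component classifiers}

When some available classifier has a small error rate $\beta$, the
bound~(\ref{eq:hanneke}) can be less than $d/\eps$.  We now improve on it in
this range too.  Error rate is relevant only when the two costs are
comparable, so here and in Section~\ref{sec:need} we take $t\in[1/4,3/4]$, and
we measure sets of costs by their length in $t$.  We write
$\err(h)=P(h(X)\ne Y)$.

\begin{definition}\label{def:q}
A learner \textbf{succeeds with budget $q$} at $(P,t)$ if, with probability at
least $9/10$, it requests at most $q$ labels and has excess cost at most
$\eps$.  Let $q(\eps,\tau,\beta)$ be the least budget with which some learner,
for every $P$ satisfying $\inf_{h\in\cC}\err(h)\le\beta$, succeeds at all
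$t\in[1/4,3/4]$ outside a set of measure at most $\tau$.
\end{definition}

\begin{theorem}\label{thm:beta}
If $\cC$ has VC dimension $d$ and star number $s$, and $\eps\le\beta\le1$,
then
\[
q(\eps,\tau,\beta)=\tO\Bigl(
d\,\min\Bigl\{\frac{\beta}{\eps\tau},\frac{\beta^2}{\eps^2}\Bigr\}
+d\,\min\Bigl\{s,\frac1\eps\Bigr\}\Bigr).
\]
\end{theorem}

The proof confines the problem to a region of probability $O(\beta)$ and runs
the cascade there.  Its first step is disagreement-based learning \cite{BBL}.
Its second step uses gates to carry out Hanneke's idea \cite{Han} of setting a
difficult region aside and splicing classifiers along it.

\medskip
\begin{pf}
As in Theorem~\ref{thm:main}, replace $\cC$ by a finite subfamily with
$\ln N=\tO(d)$, at a price of $\eps$.  It contains some $h^\circ$ with
$\err(h^\circ)\le2\beta$.  There will be $O(\log(1/\eps))$ random steps, and
we let their failure probabilities sum to $1/100$.

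Given a reference classifier $h_0\in\cC$, a region $U$ and a radius
$D\ge\eps$, we can find from unlabeled data a list $V\subseteq\cC$ that
contains every $h$ with $P(U\cap\{h\ne h_0\})\le D$, and no $h$ for which this
probability exceeds $2D$.  Let $Z=U\cap\bigcup_{h\in V}\{h\ne h_0\}$.  In a
minimal subfamily of the sets $\{h\ne h_0\}$ with the same union, each set has
a point of its own.  Such a subfamily therefore has at most $s$ members
(compare \cite{HY}), and $P(Z)\le\min\{2sD,1\}$.  Thus, if we draw $\tO(d/D)$
instances and label those in $Z$, we request $\tO(d\min\{s,1/\eps\})$ labels
on average.  Every stage of Steps 1 and~2 has this form.

\emph{Step 1: finding a reference classifier.}  Let $U$ be the whole space,
$D=1$, and $h_0$ arbitrary.  We maintain $P(h_0\ne h^\circ)\le D$, so that
$h^\circ\in V$.  While $D\ge32\beta$, draw $\tO(d/D)$ instances and replace
$h_0$ by the member of $V$ that makes the fewest errors on them.  Only the
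labels in $Z$ affect this choice.  We have $\err(h^\circ)\le D/16$.  So by
Chernoff bounds, $h^\circ$ has sample error below $D/8$, while every $h$ with
$\err(h)>D/4$ has sample error above $D/8$.  The new $h_0$ thus satisfies
$P(h_0\ne h^\circ)\le D/4+D/16$, and we halve $D$.  At the end
$\err(h_0)\le34\beta$.

\emph{Step 2: setting a region aside.}  Let $W=\ind\{h_0(X)\ne Y\}$ and
$D_k=136\beta\,2^{-k}$, and let $K$ be least with $D_K\le\eps$.  Let $U_0$ be
the whole space.  For $k=0,\dots,K-1$, form $V_k$ and $Z_k$ from $U_k$ and
$D_k$.  Train a gate $G$ on $Z_k$ for the label $W$ and the pool
$\{\ind\{h\ne h_0\}:h\in V_k\}$, with $t_-=1/16$, $t_+=3/16$ and tolerance
$D_k/32$.  Its width is a constant less than $1$.  Set aside
$R_k=Z_k\cap\{G=1\}$, and let $U_{k+1}=U_k\setminus R_k$.

The second inequality in~(\ref{eq:gate}), for $h=h_0$, gives
$P(R_k)\le16\,\E[W\ind_{R_k}]+D_k/2$.  The $R_k$ are disjoint, so their union
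$B$ satisfies $P(B)\le16\,\err(h_0)+D_0\le680\beta$.

For $h\in\cC$, let $h^{(k)}$ equal $h_0$ on $U_k$ and $h$ elsewhere.  Fix
$t\in[1/4,3/4]$ and let $h$ minimize $\ec_t$ over $\cC$.  We claim that
$\ec_t(h^{(k)})\le\ec_t(h)+\eps$ for some $k\le K$.  Each error costs between
$1/4$ and $3/4$, so $\err(h)\le3\,\err(h_0)$ and $P(h\ne h_0)\le D_0$.  Put
$A_k=U_k\cap\{h\ne h_0\}$.  If $P(A_K)\le D_K$, then $k=K$ will do.  Otherwise
there is $k<K$ with $P(A_k)\le D_k$ and $P(A_{k+1})>D_k/2$.  Then $h\in V_k$,
and the first inequality in~(\ref{eq:gate}) gives
\begin{align*}
\ec_t(h^{(k+1)})-\ec_t(h)
&\le\E\bigl[(\tfrac34W-\tfrac14(1-W))\ind_{A_{k+1}}\bigr]\\
&=\E\bigl[(W-\tfrac3{16})\ind_{A_{k+1}}\bigr]-\tfrac1{16}P(A_{k+1})\;\le\;0 .
\end{align*}
This proves the claim.

\emph{Step 3: the cascade.}  Answer $h_0$ outside $B$, as every $h^{(k)}$
does.  On $B$, build the cascade for the pool of all $N(K+1)$ classifiers
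$h^{(k)}$, with $\rho=680\beta$.  By Lemma~\ref{lem:correct} the total excess
cost is at most $3\eps$.

Steps 1 and 2 do not depend on $t$.  Count the labels of Step~3 only on the
event that those steps did not fail.  By Lemma~\ref{lem:count} the expected
count is $\tO(d\beta^2/\eps^2)$ for each $t$, and its integral over
$[1/4,3/4]$ is $\tO(d\beta/\eps)$.  Apply Markov's inequality, first over $t$
and then over training, and rescale $\eps$.
\end{pf}

\subsection{Robust classification with many classes}

With $k$ classes, the target conditions form a matrix whose entry $L(a,y)$ is
the cost of answering $a$ on a case of class $y$.  A search along a single
line of matrices turns out to be enough.

\begin{theorem}\label{thm:multi}
Let $\cC$ be a pool of $N$ classifiers with values in $\{0,\dots,k-1\}$.
There is an active learner that, for every distribution and every
$L\in[0,1]^{k\times k}$, has excess cost at most $\eps$ with probability at
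least $1-\delta$.  For every distribution, its expected number of labels,
averaged uniformly over $L$, is at most
\[
\frac{Ck^4}{\eps}\,\log^3\frac k\eps\,\log\frac{Nk}{\eps\delta}.
\]
\end{theorem}

\begin{pf}
(by construction) Let $A(a,y)=a$.  Given $L$, draw $u$ uniformly from
$[-1/2,1/2]$ and put $L'=L-uA$.  Form a two-class problem whose instances are
pairs $(X,V)$, with $V$ independent and uniform on $\{1,\dots,k-1\}$.  Its
label, pool and cost parameter are
\[
\tilde Y=\tfrac12+\tfrac14\bigl(L'(V-1,Y)-L'(V,Y)\bigr)\in[0,1],\qquad
\tilde h(x,v)=\ind\{h(x)\ge v\},\qquad t=\tfrac12+\tfrac u4 .
\]
Then $t-\tilde Y=(L(V,Y)-L(V-1,Y))/4$.  If $f$ is a randomized $k$-class
classifier and $\tilde f(x,v)=\Pr(f(x)\ge v)$, the sum over $v$ telescopes:
\[
\E[(t-\tilde Y)\tilde f\,]=\frac{\E[L(f(X),Y)]-\E[L(0,Y)]}{4(k-1)} .
\]

Build the cascade for this problem with accuracy $\eps/(4(k-1))$.  We must
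check that its probability of alarming on $(x,v)$ is nonincreasing in $v$, for
then it equals $\tilde f$ for some $f$.  In Table~\ref{tab:gate}, $a$ is
nonincreasing and $b$ is nondecreasing in $v$.  So the probability $p_j$ that
gate $j$ answers $1$ is nonincreasing.  The probability $f_j$ of an alarm,
given that level $j$ is reached, is $p_J$ for $j=J$, and is $p_jf_{j+1}$ or
$1-(1-p_j)(1-f_{j+1})$ for $j<J$.  By induction it is nonincreasing too.
Lemma~\ref{lem:correct} now gives the bound on excess cost.

The two-class distribution depends only on $L'$.  As $u$ varies, $\theta$
stays in $[-1,1]$ and $du\le d\theta$.  So for fixed $L'$,
Lemma~\ref{lem:count} bounds the integral of the label count over $u$ by the
stated quantity with $k$ in place of $k^4$.  It remains to integrate over
$L'$.  This matrix ranges over the unit cube swept along a segment with
direction vector $A$, a set of volume $1+\sum_{a,y}A(a,y)\le k^3$.
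\end{pf}

\subsection{Time efficiency}

For a finite pool, Table~\ref{tab:gate} takes time $O(N)$ per label.  For an
infinite family, the pool in Theorem~\ref{thm:main} is exponential in $d$.  We
now replace it by calls to an \emph{oracle} that, given instances $x_i$ and
real weights $u_i$, maximizes $\sum_iu_ih(x_i)$ over $\cC$.  This is ordinary
cost-sensitive learning.  We add the two constant classifiers to $\cC$, and we
count real arithmetic at unit cost.

The first step is a \emph{weak gate}.  Its slack is proportional to all the
alarms that $h$ raises in the region, whereas Definition~\ref{def:gate} allows
slack only for the alarms that are silenced.  We train it by random playout
\cite{CS,RSS}.

\begin{lemma}\label{lem:weak}
Let $M$ be a region, $0<r<1$, $0<\eta\le1$ and $n\ge d$.  Put
$\lambda=\eta r(1-r)$, $\Pi=(en/d)^d+2$ and $\xi=(1+2\eta^{-1}\ln\Pi)/n$.
With $nP(M)$ labels on average, one can train a classifier $G$ such that for
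every $h\in\cC$,
\begin{align*}
\EE[(Y-r)\,h\,(1-G)\ind_M]&\le\lambda\,\E[h\ind_M]+\xi,\\
\EE[(r-Y)(1-h)\,G\,\ind_M]&\le\lambda\,\E[(1-h)\ind_M]+\xi .
\end{align*}
Training uses at most $n^3+n$ instances and $4n^2$ oracle calls.  Evaluating
$G$ uses at most $4n$ calls and no new instances.
\end{lemma}

\begin{pf}
(by construction) A \emph{record} is a triple $(x,u,v)$ with
$u,v\in[-r,1-r]$.  For a list of $n$ records, define
\[
F=\max_h\sum\ind_M(x)\,h(x)\,(u-\lambda),\qquad
F'=\max_h\sum\ind_M(x)\,(1-h(x))\,(-v-\lambda).
\]
Both are nonnegative, because of the constant classifiers.  An
\emph{imaginary} record is $(X',Y'-r,Y'-r)$, where $X'$ is a new instance and
$Y'$ is an independent Bernoulli variable with mean $r$.  Round $i$ draws a
case $(X_i,Y_i)$, computes an answer $G_i\in\{0,1\}$, and creates the
\emph{real} record $(X_i,\,(1-G_i)(Y_i-r),\,G_i(Y_i-r))$.  The label is needed
only if $X_i\in M$.

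A \emph{playout} for round $i$ is a list of $n-i$ imaginary records.  Given a
playout and an instance $x$, let $F(u)$ and $F'(u)$ refer to the list made of
the $i-1$ earlier real records, the record $(x,u,u)$, and the playout.  Put
\[
a=F(1-r)-F(-r),\qquad b=F'(-r)-F'(1-r).
\]
Both numbers lie in $[0,1]$.  The rule for round $i$ stores $n$ independent
playouts, along with the membership of their instances in $M$.  On input $x$
it goes through the playouts in turn.  At each one it answers $1$ with
probability $a/2$, answers $0$ with probability $b/2$, and otherwise
continues.  If the playouts run out, it answers $0$.  We let $G_i$ be its
answer on $X_i$.  The classifier $G$ applies the rule of a uniformly random
round.

Condition on the earlier real records and on $(X_i,Y_i)$, but not on the
playouts or the random numbers that the rule reads.  Let $\bar a,\bar b$ be
the means of $a,b$, and let $p=(\bar a+\bar b)/2$.  The probability $g$ that
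$G_i=1$ satisfies $g(\bar a+\bar b)=\bar a\,(1-(1-p)^n)$.  Hence
\begin{equation}\label{eq:balance}
0\le(1-g)\bar a-g\bar b=\bar a(1-p)^n\le2pe^{-pn}\le1/n .
\end{equation}

Let $\Phi_i$ be the expectation of $F+F'$ on the first $i$ real records
followed by $n-i$ independent imaginary ones.  By convexity, for
$u,v\in[-r,1-r]$,
\begin{align*}
F(u)&\le rF(1-r)+(1-r)F(-r)+ua,\\
F'(v)&\le rF'(1-r)+(1-r)F'(-r)-vb .
\end{align*}
Substitute the real record of round $i$, use an independent playout, and take
expectations.  The terms without $u$ and $v$ describe an imaginary record in
position $i$, so they sum to $\Phi_{i-1}$.  By~(\ref{eq:balance}),
\[
\Phi_i\le\Phi_{i-1}+\EE\bigl[(Y_i-r)((1-g)\bar a-g\bar b)\bigr]
\le\Phi_{i-1}+1/n .
\]

In $\Phi_0$, given the instances, each maximum ranges over at most $\Pi$
different sums $S$.  Since $e^{\pm\eta(Y'-r)}$ has mean at most
$1+\eta^2r(1-r)\le e^{\eta\lambda}$, each $e^{\eta S}$ has mean at most $1$.
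Thus $\Phi_0\le2\eta^{-1}\ln\Pi$, and so $\Phi_n\le n\xi$.  On the real
records, $F$ and $F'$ therefore each have mean at most $n\xi$.  Replace each
maximum by its value at $h$, and divide by $n$.  This gives the two
inequalities, because $(X_i,Y_i)$ is independent of the rule for round $i$.
\end{pf}

Next we arrange weak gates in a grid, reminiscent of martingale boosting
\cite{LS}, in which each row pays for the slack of the next.

\begin{lemma}\label{lem:grid}
Let $\gamma\le1$ and $\alpha\le1/2$.  With time and oracle calls polynomial in
$d/(\gamma\alpha)$, one can train a classifier $G$ that
satisfies~(\ref{eq:gate}) for every $h\in\cC$, with $\EE$ in place of $\E$.
The expected number of labels is at most
$P(B)\,\frac d{\gamma\alpha}\,\mathrm{polylog}\frac1{\gamma\alpha}$.
\end{lemma}

\begin{pf}
(by construction) Let $r=t(\mu)$, $K=\lceil\log_2(1/\alpha)\rceil$,
$\omega_k=2^{k-K}$ and $\eta=\gamma/(6(K+1))$.  Choose
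$n=\frac d{\gamma\alpha}\,\mathrm{polylog}\frac1{\gamma\alpha}$ so that
$\xi\le\alpha/(4(K+1))$.  The derivative of $t(\cdot)$ is at least $r(1-r)/3$
on $[\mu-1,\mu+1]$.  Therefore
\begin{equation}\label{eq:slack}
2(K+1)\lambda\le\min\{t_+-r,\;r-t_-\}.
\end{equation}

The grid has nodes $(k,l)$ with $0\le k,l\le K$, and each node holds a weak
gate $G_{kl}$.  An instance of $B$ starts at $(0,0)$.  If $G_{kl}$ answers
$0$, the instance leaves with $G=0$ with probability $\omega_k$, and otherwise
moves to $(k+1,l)$.  If $G_{kl}$ answers $1$, it leaves with $G=1$ with
probability $\omega_l$, and otherwise moves to $(k,l+1)$.  As $\omega_K=1$,
every instance leaves after at most $2K+1$ nodes.  We train the nodes in order
of $k+l$, each on the region $M_{kl}$ of instances that visit it.  This takes
at most $(2K+1)nP(B)$ labels on average.

Fix $h$, and let
\[
m_k=\sum_l\EE[h\ind_{M_{kl}}],\qquad
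z_k=\sum_l\EE[h(1-G_{kl})\ind_{M_{kl}}].
\]
An instance visits at most $K+1$ nodes of a row, and it enters row $k\ge1$
only after an answer of $0$ in row $k-1$.  So $m_0\le K+1$ and
$m_k\le(K+1)z_{k-1}$.  Applying Lemma~\ref{lem:weak} at each node,
conditionally on the earlier nodes, gives
\[
\EE[(Y-t_+)h(1-G)\ind_B]\le
\sum_{k=0}^K\omega_k\bigl(\lambda m_k+(K+1)\xi-(t_+-r)z_k\bigr).
\]
By~(\ref{eq:slack}), $\omega_k\lambda m_k\le\omega_{k-1}(t_+-r)z_{k-1}$ for
$k\ge1$.  The sum is therefore at most
$\omega_0\lambda(K+1)+2(K+1)\xi\le\alpha$.  The second inequality
in~(\ref{eq:gate}) follows in the same way, with columns in place of rows.
\end{pf}

\begin{theorem}\label{thm:oracle}
Given the oracle, a hybrid can be built and evaluated in time polynomial in
$d/\eps$, with the following guarantees for every distribution.  For every
$\theta$ its expected excess cost is at most $\eps$, and
$Q(\theta)=\tO(d/\eps^2)$.  For every interval $\Theta$ of length one,
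$\int_\Theta Q(\theta)\,d\theta=\tO(d/\eps)$.
\end{theorem}

\begin{pf}
Use the gates of Lemma~\ref{lem:grid} in Definition~\ref{def:cascade}, with
$\rho=1$.  For fixed $h$, the proof of Lemma~\ref{lem:correct} adds up
instances of~(\ref{eq:gate}), so it holds in expectation.  The proof of
Lemma~\ref{lem:count} needs only that a gate is trained from its region,
center and width, and that its expected label count is at most a fixed number
times the probability of its region.  That number is now $\tO(d2^j/\eps)$.
Finally, there are $\tO(1)$ weak gates.  Each draws polynomially many
instances, and each instance is passed just once through the weak gates
trained before.
\end{pf}

\section{Demonstration of need}\label{sec:need}

Could fewer labels do, or a simpler kind of hybrid?  We show that the answer
to both questions is no.  Throughout this section, $\tau\le1/200$ and
$\eps\le\beta/200$.  Our tool is the adaptive form of Assouad's method, as
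used in \cite{CN}.

\begin{lemma}\label{lem:assouad}
Suppose that $D$ instances have positive rates $r_i+\sigma_i\Delta$ in
$[1/16,15/16]$, where the signs $\sigma_i$ are independent and uniform, and
that nothing else depends on the signs.  A learner requests at most
$D/(1000\Delta^2)$ labels and outputs $f_1,\dots,f_D\in[0,1]$.  Let
$e_i=|f_i-\ind\{\sigma_i=1\}|$.  Then $\frac1D\sum_i\EE[e_i]\ge2/5$.
\end{lemma}

\begin{pf}
Let $N_i$ count the requests at instance $i$.  Flipping $\sigma_i$ changes the
distribution of one such label by a Kullback--Leibler divergence of at most
$70\Delta^2$.  By the chain rule and Pinsker's inequality, it changes the
distribution of the whole run by at most
$(35\Delta^2\,\EE[N_i\mid\sigma])^{1/2}$ in total variation.  By Jensen's
inequality, the average of these distances over $i$ and $\sigma$ is at most
$1/5$.  So the average error is at least $(1-1/5)/2$.
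\end{pf}

We use the lemma together with two averaging facts.  First, a variable in
$[0,1]$ with mean at least $2/5$ is at least $1/5$ with probability at least
$1/4$.  Second, suppose that a learner, cut off at $q$ labels, has excess cost
above $\eps$ with probability at least $1/4$ when $P$ is random and $t$ is
uniform on a set $T$.  Then for some $P$, it does not succeed with budget $q$
on at least a fraction $(1/4-1/10)/(9/10)=1/6$ of $T$.

\subsection{Fewer labels do not suffice}

\begin{theorem}\label{thm:lower}
For every $d$ there is a family of VC dimension $d$ and star number at most
$2d$ for which
\[
q(\eps,\tau,\beta)\ge c\,d\,
\min\Bigl\{\frac{\beta}{\eps\tau},\frac{\beta^2}{\eps^2}\Bigr\}.
\]
A learner that must make its requests before it is told $t$ needs a budget of
at least $c\,d\min\{(\beta/\eps)^{3/2}\tau^{-1/2},\,\beta^2/\eps^2\}$.
\end{theorem}

\begin{pf}
(by construction) The instances are the pairs $(i,j)$ with $1\le i\le d$ and
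$j\ge1$, and one more point $x_0$.  A classifier chooses a threshold $j_i$ for
each $i$, alarms on $(i,j)$ when $j\ge j_i$, and never alarms on $x_0$.  Each
$i$ contributes one point to a largest shattered set, and at most two to a
star.

Let $M=\lceil\sqrt{\tau\beta/\eps}\,\rceil$ and $\Delta=11\eps M/\beta$.  Then
$11\tau\le M\Delta\le44\max\{\tau,\eps/\beta\}\le1/4$.  For $j\le M$, give
$(i,j)$ probability $\beta/(dM)$ and positive rate $r_j+\sigma_{ij}\Delta$,
where $r_j=\frac14+\frac{2j-1}{4M}$ and the signs are random.  Put the
remaining probability on $x_0$, with label $0$.  Every member of $\cC$ has
error rate at most $\beta$.

Let $T_j=[r_j-\Delta/2,r_j+\Delta/2]$.  For $t\in T_j$ the Bayes-optimal
classifier belongs to $\cC$, and it alarms on $(i,j)$ exactly when
$\sigma_{ij}=1$.  Let $e_{ij}$ be the probability that the learner's
classifier differs from it there.  The excess cost is at least
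\[
\frac{\Delta\beta}{2M}\cdot\frac1d\sum_ie_{ij},
\]
and this exceeds $\eps$ when the average of the $e_{ij}$ is at least $1/5$.
Suppose $q\le d/(1000\Delta^2)$.  Apply Lemma~\ref{lem:assouad} to the $d$
instances $(i,j)$, conditionally on the other signs.  By the averaging facts,
for some $P$ the learner does not succeed on a set of measure at least
$M\Delta/6>\tau$.  This gives the first bound.

Now let the requests be independent of $t$, and suppose
$q\le dM/(1000\Delta^2)$.  For each $u\in[-\Delta/2,\Delta/2]$, apply
Lemma~\ref{lem:assouad} to all $dM$ instances, using at $(i,j)$ the classifier
returned for $t=r_j+u$.  For uniform $j$ and $u$, the variable
$\frac1d\sum_ie_{ij}$ has mean at least $2/5$, and the same conclusion
follows.  This gives the second bound.
\end{pf}

So the first term of Theorem~\ref{thm:beta} is sharp in all four of its
parameters, up to logarithms.  Moreover, no test set assembled in advance can
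match it, however cleverly its cases are chosen.  The next result shows that
the rate $1/\eps$ is not peculiar to one family.

\begin{corollary}\label{cor:every}
Let $\cC$ be any family of VC dimension $d\ge1$.
\begin{enumerate}
\item Every learner with property 1 of Theorem~\ref{thm:main}, for
$\delta=1/20$, requests at least $c\,d/\eps$ labels on average over
$t\in[1/4,3/4]$, for some $P$.
\item If $\cC$ is infinite, then $q(\eps,\tau,1)\ge c/\eps$.  Hence
$q(\eps,\tau,1)=\eps^{-1+o(1)}$ for fixed $\tau$.
\end{enumerate}
\end{corollary}

\begin{pf}
For the first claim, carry out the construction above on $d$ shattered points,
with $\beta=1$, $M=1$ and $\Delta=11\eps$.  For some $P$, on a set of costs of
measure at least $\Delta/6$, the learner does not succeed with budget
$d/(1000\Delta^2)$.  At these costs it must exceed the budget with probability
at least $1/20$.

For the second claim we use a known Ramsey argument \cite{LKFS}.  Choose an
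instance $x_1$ on which the members of $\cC$ do not all agree, a label $y_1$
that infinitely many of them assign to it, and a member $h_1$ that assigns the
other label.  Repeat among the members that assign $y_1$, and so on.  This
yields $h_j(x_i)=y_i$ for $j>i$, and $h_i(x_i)\ne y_i$.  By Ramsey's theorem
we may pass to a subsequence on which all $y_i$ equal one value $y$, and
$h_j(x_i)$ takes a single value $y'$ for all $j<i$.

If $y'\ne y$, then the $h_j$ are thresholds, and the proof of
Theorem~\ref{thm:lower} applies with $d=\beta=1$.  If $y'=y$, let $X$ be
uniform on $x_1,\dots,x_n$ with $n=\lfloor1/(10\eps)\rfloor$, and let
$Y=h_I(X)$ for a uniform $I\le n$.  A classifier with excess cost at most
$\eps$ errs at each point with probability at most $4n\eps<1/2$, so it reveals
$I$.  With $q\le n/4$ labels, the chance of identifying $I$ is at most
$(q+1)/n\le3/4$.  The second averaging fact completes the lower bound, and
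Theorem~\ref{thm:beta} supplies the upper bound.
\end{pf}

\subsection{The convex hull does not suffice}

The cascade divides the instances among its components.  The \rocch-hybrid
instead chooses a component by a coin flip that ignores the instance.  Our
opening example shows that this difference is decisive.

\begin{theorem}\label{thm:hull}
Let $\beta\le1/4$.  There is a pool, consisting of two classifiers and the two
constant ones, with the following property.  For any active learner that
returns a random mixture of the pool, there is a distribution with best error
rate at most $\beta$ for which the learner does not succeed with budget
$c\beta^2/\eps^2$ on a set of costs of measure at least $1/12$.
\end{theorem}

\begin{pf}
(by construction) Let $x_1$ and $x_2$ each have probability $\beta/2$, with
positive rates $7/8+\sigma\Delta$ and $7/8$, where $\sigma$ is a random sign
and $\Delta=11\eps/\beta\le1/16$.  Put the remaining probability on a negative
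point.  Let $h_i$ alarm only on $x_i$.  For every $t\in[1/4,3/4]$, both
constant classifiers cost more than either $h_i$.  So we may assume that the
mixture gives weights $f_1$ and $1-f_1$ to $h_1$ and $h_2$.  Its excess cost
is then $e_1\Delta\beta/2$, which exceeds $\eps$ when $e_1\ge1/5$.  Apply
Lemma~\ref{lem:assouad} with $D=1$, and the averaging facts with
$T=[1/4,3/4]$.
\end{pf}

\section{Limitations and future work}

The saving in labels holds for most costs, and the exceptions depend on the
data.  Any one cost, including equal error costs, may be exceptional, as the
classical lower bounds show.  In this respect our result is a smoothed
analysis \cite{ST} in which a single number is perturbed and the data are left
arbitrary.

We have not determined the exact powers of $\log(1/\eps)$ or of $k$, nor
whether the factor $d$ is needed in the second term of
Theorem~\ref{thm:beta}.  The constants are large, and we report no
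experiments.  The learner of Theorem~\ref{thm:beta} must be given $\beta$, and
we have not made it efficient for infinite families.  The efficient hybrid of
Theorem~\ref{thm:oracle} is guaranteed only in expectation, and it calls the
oracle when it classifies.  A compact deterministic hybrid with the same label
complexity would be valuable.

This work complements research on \emph{omnipredictors} \cite{GKRSW}, which
are single probability estimates that serve many cost functions.  They can be
learned from about $d/\eps^2$ labeled cases \cite{OKK,GT}.  A gate is a
two-valued relative of the multicalibration conditions \cite{HKRR} used in
that literature.  An omnipredictor is trained before the costs are known,
however, so by Theorem~\ref{thm:lower} it cannot reach $d/\eps$ labels even at
typical costs.  Bisecting a range of thresholds while dividing the data is
also a standard way to compute isotonic regressions \cite{Sto}.  There the
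division saves time, and here it saves labels.

Finally, we have treated only expected cost.  The \rocch-hybrid also handles
constraints, such as a limit on the false positive rate or on the workload.  A
whole range of limits can correspond to a single slope, so our averaging
argument does not cover these criteria.

\section{Conclusion}

The cascade hybrid comes within $\eps$ of the best available classifier under
any costs and for any data.  Averaged over a range of costs, it needs
$d/\eps$ labels up to logarithms.  This is optimal for every family of VC
dimension $d$, and it can be achieved with polynomially many calls to a
cost-sensitive learner.  The familiar requirement of $d/\eps^2$ labels arises
only when the costs and the data happen to be matched against the learner.

Provost and Fawcett showed that the choice of a classifier should wait until
the target conditions are known.  Our results show that the choice of cases to
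label should wait as well.

\begin{thebibliography}{99}\small

\bibitem{BBL} Balcan, M.-F., Beygelzimer, A., \& Langford, J. (2009).
Agnostic active learning. \emph{Journal of Computer and System Sciences, 75}.

\bibitem{BU} Ben-David, S., \& Urner, R. (2014). The sample complexity of
agnostic learning under deterministic labels. In \emph{COLT}.

\bibitem{BDL} Beygelzimer, A., Dasgupta, S., \& Langford, J. (2009).
Importance weighted active learning. In \emph{ICML}.

\bibitem{BEHW} Blumer, A., Ehrenfeucht, A., Haussler, D., \& Warmuth, M.
(1989). Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM, 36}.

\bibitem{BZ} Bousquet, O., \& Zhivotovskiy, N. (2019). Fast classification
rates without standard margin assumptions. arXiv:1910.12756.

\bibitem{CN} Castro, R., \& Nowak, R. (2008). Minimax bounds for active
learning. \emph{IEEE Transactions on Information Theory, 54}.

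\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., \& Stoltz, G. (2007). Improved
second-order bounds for prediction with expert advice.
\emph{Machine Learning, 66}.

\bibitem{CS} Cesa-Bianchi, N., \& Shamir, O. (2011). Efficient online learning
via randomized rounding. In \emph{NIPS}.

\bibitem{Fos} Foster, D. P. (1999). A proof of calibration via Blackwell's
approachability theorem. \emph{Games and Economic Behavior, 29}.

\bibitem{GT} Gibbs, I., \& Tibshirani, R. J. (2025). Sample-efficient
omniprediction for proper losses. arXiv:2510.12769.

\bibitem{GKRSW} Gopalan, P., Kalai, A., Reingold, O., Sharan, V., \&
Wieder, U. (2022). Omnipredictors. In \emph{ITCS}.

\bibitem{Han} Hanneke, S. (2025). Agnostic active learning is always better
than passive learning. In \emph{NeurIPS}.

\bibitem{HY} Hanneke, S., \& Yang, L. (2015). Minimax analysis of active
learning. \emph{Journal of Machine Learning Research, 16}.

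\bibitem{HKRR} H\'ebert-Johnson, \'U., Kim, M., Reingold, O., \& Rothblum, G.
(2018). Multicalibration: Calibration for the (computationally-identifiable)
masses. In \emph{ICML}.

\bibitem{Kaa} K\"a\"ari\"ainen, M. (2006). Active learning in the
non-realizable case. In \emph{ALT}.

\bibitem{LKFS} Li, G., Kamath, P., Foster, D. J., \& Srebro, N. (2022).
Understanding the eluder dimension. In \emph{NeurIPS}.

\bibitem{LS} Long, P., \& Servedio, R. (2005). Martingale boosting. In
\emph{COLT}.

\bibitem{NTV} Nazarov, F., Treil, S., \& Volberg, A. (2003). The $Tb$-theorem
on non-homogeneous spaces. \emph{Acta Mathematica, 190}.

\bibitem{OKK} Okoroafor, P., Kleinberg, R., \& Kim, M. (2025). Near-optimal
algorithms for omniprediction. In \emph{FOCS}.

\bibitem{PF} Provost, F., \& Fawcett, T. (2001). Robust classification for
imprecise environments. \emph{Machine Learning, 42}.

\bibitem{PZ} Puchkin, N., \& Zhivotovskiy, N. (2021). Exponential savings in
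agnostic active learning through abstention. In \emph{COLT}.

\bibitem{RSS} Rakhlin, A., Shamir, O., \& Sridharan, K. (2012). Relax and
randomize: From value to algorithms. In \emph{NIPS}.

\bibitem{ST} Spielman, D., \& Teng, S.-H. (2004). Smoothed analysis of
algorithms: Why the simplex algorithm usually takes polynomial time.
\emph{Journal of the ACM, 51}.

\bibitem{Sto} Stout, Q. (2013). Isotonic regression via partitioning.
\emph{Algorithmica, 66}.

\bibitem{VTS} Vovk, V., Takemura, A., \& Shafer, G. (2005). Defensive
forecasting. In \emph{AISTATS}.

\end{thebibliography}
\end{document}
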